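# How Far Single Parity-Check and Other Product Codes Can Be ML-Decoded in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $d$-dimensional single parity-check (SPC) product code has length $N=n^d$ and minimum distance $D=2^d$. Yang, Wang, and Feldman showed that its fractional distance is also $D$, so linear programming (LP) decoding corrects fewer than $D/2$ errors. We determine, up to a power of $\log d$, how far this worst-case guarantee can be extended. Let $\beta=\log_2(3/2)\approx0.585$. We give a deterministic polynomial-time algorithm that finds a nearest codeword whenever one lies within distance $(d/\log^2d)^\beta D$. Conversely, let $n\ge3$ be fixed or polynomial in $d$. For a constant $\kappa$, radius $d^\beta(\log d)^\kappa D$ cannot be reached in polynomial time under the exponential time hypothesis, and unconditionally it cannot be reached by a polynomial-size LP relaxation. The results extend to the powers of every fixed binary linear code whose generalized Hamming weights satisfy $\delta_r<r\delta_1$ for some $r$, with $\beta=\min_{r\ge2}\log_r(\delta_r/\delta_1)$; the LP bound requires $\delta_1$ to be even. For fixed component codes, we also obtain polynomial-time list and soft-decision decoding at every constant multiple of $D$.**

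***Index Terms*—Exponential time hypothesis (ETH), generalized Hamming weights, linear programming (LP) decoding, maximum-likelihood (ML) decoding, single parity-check (SPC) product code.**

## I. Introduction

PRODUCT codes built from single parity checks are unusually well suited to linear programming (LP) decoding. Yang, Wang, and Feldman [1] proved that their fractional distance equals their minimum distance $D$. By [2], the LP decoder therefore corrects every pattern of fewer than $D/2$ errors. The simulations in [1] also show performance close to that of maximum-likelihood (ML) decoding. This raises a worst-case question: how far from the code can the received word be before efficient ML decoding becomes impossible?

The polynomial-time guarantees known to us for products with a growing number of factors stop short of the minimum distance. Half the distance is reached by the classical decoder in [3] and, for a family containing the SPC product codes, by the recursive decoder in [4]. A recent fast decoder for general products works below that radius [5]. Gopalan, Guruswami, and Raghavendra [6] showed how to list decode products at radii approaching $D$, with list-size bounds doubly exponential in the number of factors; see also [7]. In the other direction, ML decoding is NP-hard for general linear codes [8], even with preprocessing [9], and for the duals of two-dimensional SPC product codes [10]. These results do not locate the radius at which a product code becomes hard.

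We locate it. For the $d$-fold product, the threshold on the binary symmetric channel (BSC) is
$$D\cdot d^{\beta}(\log d)^{\pm O(1)},$$
where $\beta=\log_2(3/2)$ for SPC components. For other fixed binary components, $\beta$ is read off from the weight hierarchy, and we assume $\beta<1$. First, we show that a codeword of weight $KD$ is a sum of at most $K^{1/\beta}$ rank-one codewords, and derive an exact decoder that runs in polynomial time below the threshold. Second, we construct received words that are hard just above it. They rule out polynomial-time algorithms under the exponential time hypothesis (ETH). When the component distance is even, they also rule out polynomial-size LP relaxations without any hypothesis. The SPC component length may grow polynomially with $d$, so codes of rate approaching one are covered. Third, for SPC components of fixed length, we show that soft decisions change the answer: at radius $KD$, the optimal exponent of $N$ in the running time is $\Theta(K)$ under the ETH.

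Several tools come from earlier work. Generalized Hamming weights [11] were used in [6] to bound the matrix rank of light codewords in twofold products. Our Theorem 1 is a counterpart for tensor rank that does not depend on the number of factors. The decoder follows the pattern of iterative compression [12]. The embedding in Section IV uses classical permutation routing [13], as does the work on hypercube minors in [14]. The LP bound is a reduction from a theorem of Göös, Jain, and Watson [15].

Section II describes the low-weight codewords. The decoder is given in Section III and the lower bounds in Section IV. Section V treats soft decisions, and Section VI concludes.

## II. Low-Weight Codewords of Product Codes

Let $C$ be a binary linear code of length $n$, dimension $k\ge2$, and minimum distance $\delta$. The product code $C_d=C^{\otimes d}$ consists of the binary arrays on $[n]^d$ whose axis-parallel lines all belong to $C$. It has length $N=n^d$ and minimum distance $D=\delta^d$. We set $C_0=\mathbb F_2$.

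Binary words are identified with their supports. For a word $x$ on $[n]^d$, write $|x|$ for its weight and $\|x\|=|x|/\delta^d$ for its *normalized weight*. Each array is normalized according to its own dimension. The *slices* $x_1,\dots,x_n$ are obtained by fixing the last index. Logarithms are to base 2 unless indicated.

The generalized Hamming weight $\delta_r$ is the smallest support size of an $r$-dimensional subcode of $C$. It increases strictly with $r$ [11]. Define
$$\beta=\min_{2\le r\le k}\frac{\log(\delta_r/\delta)}{\log r},\qquad \alpha=\frac1\beta. \tag{1}$$
Thus $\delta_r\ge\delta r^\beta$ for $1\le r\le k$. **We assume throughout that $\beta<1$.** This holds, for example, whenever two distinct minimum-weight codewords overlap. It implies $\delta\ge2$.

For the SPC code of length $n\ge3$, we have $\delta_r=r+1$. The concave function $r^{\log(3/2)}$ agrees with $(r+1)/2$ at $r=1,2$ and lies below it afterwards, so $\beta=\log(3/2)$. For the $[8,4,4]$ Hamming code, the hierarchy $4,6,7,8$ gives $\beta=1/2$.

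The component $C$ is either a fixed code or an SPC code whose length may depend on $d$. Implied constants may depend on $C$ in the first case and do not depend on $n$ in the second.

*Definition 1:* An algorithm *decodes up to radius $t$* if it returns a codeword nearest to $y$ whenever $\operatorname{dist}(y,C_d)\le t$.

On the BSC with crossover probability below $1/2$, this is exact ML decoding of all such received words.

### A. Basic Idea

Suppose that a subcode $C'$ of dimension $r$ attains the minimum in (1). Use $C'$ in $j$ directions and a fixed minimum-weight codeword in the others. The resulting subcode of $C_d$ has support size $KD$, where $K=r^{j\beta}$, and dimension $r^j=K^\alpha$. Hence a ball of radius $KD$ can contain a search problem on $K^\alpha$ bits.

We show that this search problem can be made hard, and that essentially nothing harder fits in the ball. For fixed $C$, polynomial time permits exhaustive search over $O(\log N)=O(d)$ bits. The threshold is therefore near $K^\alpha=d$.

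### B. Decomposition Into Boxes

Let $\mathcal G$ be the set of nonzero codewords of $C$ with inclusion-minimal support. Put $q=|\mathcal G|$, and let $\Delta$ be the largest weight in $\mathcal G$. For SPC codes, $q=\binom n2$ and $\Delta=2$. In both of our cases, $q^d=N^{O(1)}$.

Every row $g$ of a systematic generator matrix belongs to $\mathcal G$. Indeed, a codeword contained in $g$ vanishes on all the other information positions, so it is $0$ or $g$.

A *box* is a codeword $B=g_1\otimes\cdots\otimes g_d$ with all $g_i\in\mathcal G$.

*Theorem 1:* A codeword $c\in C_d$ with $\|c\|=w$ is a sum of at most $w^\alpha$ boxes, each of normalized weight at most $w$.

*Proof:* We use induction on $d$. The cases $d=0$ and $c=0$ are immediate.

Number the positions of $C$ so that $\|c_1\|\le\dots\le\|c_n\|$. Scan the columns of a generator matrix in this order, keeping each column that is independent of the preceding ones. This gives an information set $i_1>i_2>\dots>i_k$. Let $g_s$ be the systematic generator associated with $i_s$. Every position before $i_s$ is a linear function of information positions before $i_s$, so $g_s$ vanishes there. Encoding each line from its information positions gives
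$$c=\sum_{s=1}^k c_{i_s}\otimes g_s. \tag{2}$$

Put $a_s=\|c_{i_s}\|$ and $a_{k+1}=0$, so that $a_1\ge\dots\ge a_{k+1}$. The span of $g_1,\dots,g_r$ is supported on the positions from $i_r$ onward. Therefore at least $\delta_r$ slices have normalized weight at least $a_r$, and
$$w=\frac1\delta\sum_{i=1}^n\|c_i\|\ \ge\ \sum_{r=1}^k(a_r-a_{r+1})\,r^{1/\alpha}\ \ge\ \Big(\sum_{s=1}^k a_s^\alpha\Big)^{1/\alpha}. \tag{3}$$
The last step is the triangle inequality in $\ell_\alpha$, applied to $(a_1,\dots,a_k)=\sum_r(a_r-a_{r+1})\mathbf 1_{[r]}$.

By induction, $c_{i_s}$ is a sum of at most $a_s^\alpha$ boxes of normalized weight at most $a_s$. Substitute these into (2). By (3), there are at most $w^\alpha$ boxes in total. A box from the $s$th term has normalized weight at most $a_s|g_s|/\delta$. This is at most $w$, because every slice indexed by the support of $g_s$ has normalized weight at least $a_s$. □

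### C. Clusters of Boxes

The *distance* $\rho(B,B')$ between two boxes is the number of factors in which they differ.

*Proposition 2:* Any two boxes satisfy $\|B\cap B'\|\le2^{-\rho(B,B')}\|B\|\,\|B'\|$.

*Proof:* Let $g,g'\in\mathcal G$ have weights $a\delta$ and $b\delta$, where $a,b\ge1$. We always have $|g\cap g'|\le ab\delta$. If $g\ne g'$, then $|g+g'|\ge\delta$, so
$$|g\cap g'|\le(a+b-1)\delta/2\le ab\delta/2.$$
Multiply these bounds over the $d$ factors. □

For a parameter $W\ge1$, put
$$R=\lceil(2W)^\alpha\rceil,\qquad h=\lceil5\log R\rceil+5. \tag{4}$$
Then $R\ge2W$ and $2^h\ge32R^5$. Given a set of boxes, connect two of them if their distance is at most $h$. We call the connected components *clusters*, and write $c_{\mathcal P}$ for the sum of the boxes in a cluster $\mathcal P$.

*Corollary 3:* Every $c\in C_d$ with $\|c\|\le2W$ is a sum of at most $R$ distinct boxes, each of normalized weight at most $R$, such that every cluster $\mathcal P$ has the following properties:

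1. $\|c_{\mathcal P}\|\ge1$;
2. the intersection of $c_{\mathcal P}$ with the union of the boxes outside $\mathcal P$ has normalized weight at most $1/4$.

*Proof:* Apply Theorem 1, cancel repeated boxes, and delete all clusters with sum zero. Each remaining cluster sums to a nonzero codeword, which gives the first property. By Proposition 2, the intersection in the second has normalized weight at most $R^2\cdot R^22^{-h}\le1/4$. □

## III. Exact Decoding Beyond the Minimum Distance

### A. Decoding a Word of Small Weight

We first decode a word $e$ with $\|e\|\le W$. Call a box $B$ *heavy* if $\|B\|\le R$ and $\|B\cap e\|\ge1/(4R)$.

**Procedure Refine$(e,W)$**

1. Scan all boxes and greedily select a maximal set $\mathcal N$ of heavy boxes with pairwise distances greater than $h$.
2. Enumerate all sequences of at most $R$ boxes in which every box is within distance $h$ of a member of $\mathcal N$ or of an earlier box. Include the empty sequence.
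3. Among the sums of these sequences, return one nearest to $e$.

*Proposition 4:* If $d\ge1$ and $\|e\|\le W$, then Refine returns a codeword nearest to $e$ in time $(dq)^{O(R\log R)}N^{O(1)}$.

*Proof:* Let $c$ be a nearest codeword. Since $|e+c|\le|e|$, we have $\|c\|\le2W$. Decompose $c$ as in Corollary 3.

Fix a cluster $\mathcal P$ and let $c'=c+c_{\mathcal P}$. Optimality gives $|(e+c')+c_{\mathcal P}|\le|e+c'|$, and hence
$$\|c_{\mathcal P}\cap(e+c')\|\ge\|c_{\mathcal P}\|/2\ge1/2.$$
Since $\|c_{\mathcal P}\cap c'\|\le1/4$, it follows that $\|c_{\mathcal P}\cap e\|\ge1/4$. Thus $\mathcal P$ contains a heavy box, and by maximality that box is within distance $h$ of a member of $\mathcal N$. Traverse each cluster starting from such a box. The resulting sequence is enumerated in Step 2 and has sum $c$.

Next we show that $|\mathcal N|<4R^2$. Otherwise, apply the Bonferroni inequality to the intersections of $e$ with $4R^2$ members of $\mathcal N$. By Proposition 2,
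$$\|e\|\ge\frac{4R^2}{4R}-8R^4\cdot R^22^{-h}\ge\frac{3R}4>W,$$
a contradiction.

At most $(dq)^h$ boxes lie within distance $h$ of a given box. Each entry of a sequence therefore has at most $5R^2(dq)^h$ choices, and there are $(dq)^{O(R\log R)}$ sequences. Step 1 takes polynomial time because $q^d=N^{O(1)}$. □

### B. The Recursive Decoder

Exact decoding of the slices yields a codeword within a constant multiple of the allowed radius. Refine then restores exactness, so this constant does not accumulate over the $d$ levels.

**Algorithm Decode$(y,d,K)$**

1. If $d=0$, return $y$.
2. Run Decode$(y_i,d-1,K)$ for each $i\in[n]$, and denote the successful outputs by $\hat c_i$. If at least $\delta$ calls fail, report failure.
3. Choose an information set $I$ among the successful positions, with systematic generators $g_i$. Set $\hat c=\sum_{i\in I}\hat c_i\otimes g_i$.
4. Set $W=(2\Delta+1)K$. If $\|y+\hat c\|>W$, report failure. Otherwise return $\hat c+\text{Refine}(y+\hat c,W)$.

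Step 3 is possible because any $n-\delta+1$ positions contain an information set.

*Theorem 5:* For $d,K\ge2$, the algorithm decodes $C_d$ up to radius $KD$ in time
$$(nd)^{O(K^\alpha\log K)}N^{O(1)}. \tag{5}$$
On every input, any codeword that it returns is a nearest codeword.

*Proof:* The last statement follows from Proposition 4 and linearity.

We show by induction on $d\ge0$ that the algorithm does not fail when $y=c+e$ with $c\in C_d$ and $\|e\|\le K$. For $d\ge1$ we have $\sum_i\|e_i\|\le\delta K$, so fewer than $\delta$ slices satisfy $\|e_i\|>K$. By induction, Step 2 succeeds.

Each successful call returns a nearest codeword, so $\|\hat c_i+c_i\|\le2\|e_i\|$. Since $c=\sum_{i\in I}c_i\otimes g_i$,
$$\|y+\hat c\|\le K+\sum_{i\in I}2\|e_i\|\frac{\Delta}{\delta}\le(2\Delta+1)K.$$
Thus Step 4 succeeds as well.

The recursion makes at most $2N$ calls, and $R=O(K^\alpha)$ in each. Proposition 4 gives (5). □

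*Corollary 6:* The code $C_d$ can be decoded up to radius $(d/\log^2d)^\beta D$ in time $N^{O(1)}$.

*Proof:* With $K=\max\{2,(d/\log^2d)^\beta\}$, we have $K^\alpha\log K\,\log(nd)=O(d\log n)$. □

## IV. Matching Lower Bounds

We embed a graph in a subcode whose dimension is nearly linear in the number of edges. We then convert costs on this subcode into a received word for the BSC.

### A. Embedding a Graph

Let $r$ attain the minimum in (1). Let $C'$ be an $r$-dimensional subcode with support $S$ of size $\delta_r=\delta r^\beta$. Because the weight hierarchy is strictly increasing, $C'$ contains every codeword of $C$ supported in $S$. For SPC codes, we take $C'$ to be an SPC code on three positions.

Fix an information set $A\subseteq S$ of $C'$. Each position $p\in S$ carries the sum of the information bits in some set $A_p\subseteq A$. Let $G$ be the graph on $A$ in which two elements are adjacent if they lie in a common $A_p$.

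The graph $G$ is connected. Otherwise $C'$ would split into subcodes with disjoint supports and positive dimensions $r_1+r_2=r$. This would give $\delta_r\ge\delta(r_1^\beta+r_2^\beta)>\delta r^\beta$.

The codewords of $C_j$ that vanish outside $S^j$ form $(C')^{\otimes j}$. They have free information bits $z_x$ for $x\in A^j$, and
$$c(p_1,\dots,p_j)=\bigoplus_{x\in A_{p_1}\times\dots\times A_{p_j}}z_x. \tag{6}$$

We need two standard constructions. For the first, fix distinct $a,b\in A$ and a position $p^*$ with $a,b\in A_{p^*}$. For $\mu,\mu'\in\{a,b\}^\ell$, let $\mu*\mu'\in S^\ell$ equal $\mu$ where the two words agree, and $p^*$ elsewhere.

*Proposition 7:* For $M\ge2$ and $\ell=\lceil18\ln(2M)\rceil$, one can construct in time $M^{O(1)}$ a set $U\subseteq\{a,b\}^\ell$ of size $M$ with the following property. If the information bits of $(C')^{\otimes\ell}$ vanish outside $U$, then for distinct $\mu,\mu'\in U$, position $\mu*\mu'$ carries $z_\mu\oplus z_{\mu'}$.

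*Proof:* Greedily choose words whose pairwise Hamming distances lie strictly between $\ell/3$ and $2\ell/3$. By Hoeffding's inequality, each chosen word excludes a fraction at most $2e^{-\ell/18}\le1/M$ of all words. Hence $M$ words can be chosen.

A third word $\mu''\in U$ contributing to (6) at $\mu*\mu'$ would agree with $\mu$ wherever $\mu$ and $\mu'$ agree. Then $\operatorname{dist}(\mu,\mu')=\operatorname{dist}(\mu,\mu'')+\operatorname{dist}(\mu'',\mu')>2\ell/3$, which is impossible. □

*Proposition 8 (cf. [13]):* Every permutation $\pi$ of $A^t$ is a composition of $2t-1$ permutations that change only coordinates $1,2,\dots,t,\dots,2,1$, respectively. These can be found in time polynomial in $r^t$.

*Proof:* The case $t=1$ is trivial. For $t>1$, form a bipartite multigraph on two copies of $A^{t-1}$, with an edge from $v$ to $v'$ for each relation $\pi(s,v)=(s',v')$. It is $r$-regular, so by König's theorem it has a proper edge coloring with color set $A$.

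First replace $s$ by the color of its edge. Within each color, $v\mapsto v'$ is a permutation, and these permutations can be carried out simultaneously by induction. Finally replace the color by $s'$. □

*Theorem 9:* Let $\Gamma=(V,E)$ be a graph with $m\ge2$ edges and no isolated vertices. In time $m^{O(1)}$ one can specify an integer $j$ with $r^j\le m(\log 2m)^{O(1)}$, a set $Z\subseteq[n]^j$ containing every position outside $S^j$, and positions $p_v,p_{uv}\in S^j$ for $v\in V$ and $uv\in E$, with the following properties:

1. every $c\in C_j$ vanishing on $Z$ satisfies $c(p_{uv})=c(p_u)\oplus c(p_v)$ for all $uv\in E$;
2. every vector in $\{0,1\}^V$ equals $(c(p_v))_{v\in V}$ for some such $c$.

*Proof:* Let $t$ be the least integer with $r^t\ge2m$. Take $U$ and $\ell$ from Proposition 7 with $M=1+2r(2t-1)$, and put $j=t+\ell$. Then $r^j\le2rm\cdot M^{O(1)}$, as required. We call the sets $A^t\times\{\mu\}$, for $\mu\in U$, *layers*.

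We will declare some points in the layers *active*. All other information positions, and all positions outside $S^j$, are put in $Z$. There are then two situations in which a code position carries the sum of exactly two active bits.

- The active points are $(x,\mu)$ and $(x,\mu')$. By Proposition 7, position $(x,\mu*\mu')$ carries their sum.
- The active points on some axis-parallel line of a layer form a shortest path in $G$, and the two points are consecutive on this path. Choose $p$ such that $A_p$ contains both. The set $A_p$ is a clique of $G$, so it contains no third vertex of the path. By (6), placing $p$ in the coordinate of the line gives the required position.

In either situation, we can *join* the two points by adding that position to $Z$. This forces their bits to be equal and imposes no other condition.

Choose one layer as the *base layer*, activate all its points, and call their bits $\zeta_x$, $x\in A^t$. For a permutation $\pi$ of $A^t$, we use $r(2t-1)$ further layers to obtain positions carrying $\zeta_x\oplus\zeta_{\pi(x)}$, as follows.

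Proposition 8 gives trajectories $x=x^0,x^1,\dots,x^{2t-1}=\pi(x)$, where step $s$ changes only coordinate $i_s$. Label the new layers by pairs in $[2t-1]\times A$. For every $x$ and $s$, use the layer labeled $(s,x^{s-1}_{i_s})$. In it, activate a shortest $G$-path from $x^{s-1}$ to $x^s$ along direction $i_s$; this is a single point if the two coincide.

Since $x\mapsto x^{s-1}$ is a bijection, each line in direction $i_s$ of such a layer contains exactly one of these paths. We may therefore join consecutive points on every path. Also join the base point $x$ to the start of its first path, and the end of each of its paths to the start of the next. This produces disjoint wires, one for each $x$, and the bits $\zeta_x$ remain free. The wire of $x$ ends at a copy of $\pi(x)$ outside the base layer. By the first situation above, some position carries $\zeta_x\oplus\zeta_{\pi(x)}$.

Now assign distinct points of $A^t$ to the $2m$ vertex–edge incidences of $\Gamma$. Let $\sigma$ cyclically permute the incidences of each vertex, and let $\tau$ exchange the two incidences of each edge. Both fix all unassigned points. Perform the construction for $\sigma$ and for $\tau$, sharing only the base layer.

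Add to $Z$ the positions carrying $\zeta_x\oplus\zeta_{\sigma(x)}$. The only resulting restriction on $\zeta$ is that it be constant on the incidences of each vertex. Let $p_v$ be the base point of an incidence of $v$. Let $p_{uv}$ be the position carrying $\zeta_x\oplus\zeta_{\tau(x)}$ for an incidence $x$ of $uv$. Both properties follow. □

### B. From Costs to Received Words

On the BSC every position has cost $\pm1$. We use the remaining $d-j$ directions to produce other costs. Let $T\subseteq[n]^{d-j}$ be the support of a minimum-weight codeword $\mathbf 1_T$ of $C_{d-j}$, and put $L=|T|=\delta^{d-j}$.

*Proposition 10:* Suppose that $y$ is supported in $[n]^j\times T$ and has $b_p$ ones in $\{p\}\times T$. Then
$$\operatorname{dist}(y,C_d)=|y|+\min_{c\in C_j}\sum_p(L-2b_p)\,c(p). \tag{7}$$

*Proof:* The right side is the minimum of $|y+c\otimes\mathbf 1_T|$ over $c\in C_j$. For $x\in C_d$ and $u\in T$, the word $x(\cdot,u)$ belongs to $C_j$. It therefore suffices to prove that
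$$\frac1L\sum_{u\in T}|y+x(\cdot,u)\otimes\mathbf 1_T|\le|y+x|. \tag{8}$$

We compare the contributions of each $p\in[n]^j$. Let $f=x(p,\cdot)\in C_{d-j}$. Suppose that $f$ has $\theta L$ ones in $T$, has $\omega$ ones outside $T$, and differs from $y(p,\cdot)$ in $\eta$ positions of $T$. The contribution to the right side of (8) is $\eta+\omega$. By the triangle inequality, the contribution to the left side is at most $\eta+2\theta(1-\theta)L$.

If $\theta\in\{0,1\}$, we are done. Otherwise both $f$ and $f+\mathbf 1_T$ are nonzero codewords, so $\theta L+\omega\ge L$ and $(1-\theta)L+\omega\ge L$. Hence $\omega\ge L/2\ge2\theta(1-\theta)L$. □

For $Y\subseteq V$, let $\iota(Y)$ be the largest size of an independent set of $\Gamma$ contained in $Y$. With the positions of Theorem 9, define the real linear function
$$\Phi_Y(c)=-\sum_{v\in Y}c(p_v)+\sum_{uv\in E}\big(c(p_u)+c(p_v)-c(p_{uv})\big).$$
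The absolute values of its coefficients sum to at most $5m$. Let $\psi_p$ be the coefficient of $c(p)$ in $\Phi_Y(c)+6m\sum_{p\in Z}c(p)$, so that $|\psi_p|\le11m$.

Put $\Lambda=4|S|^j=m^{O(1)}$. There is a constant $c_1$ such that $d\ge c_1\log m$ implies $d>j$ and $L\ge11m\Lambda$. For such $d$, let $y^Y$ be a word as in Proposition 10 with
$$b_p=\begin{cases}\lfloor(L-\Lambda\psi_p)/2\rfloor,&p\in S^j,\\0,&p\notin S^j.\end{cases}$$
These numbers lie between $0$ and $L$. With $\epsilon=L\bmod2$, we have
$$L-2b_p=\Lambda\psi_p+\epsilon\qquad(p\in S^j). \tag{9}$$

*Proposition 11:* For $d\ge c_1\log m$, the word $y^Y$ can be constructed in time polynomial in $m$ and $N$, and
$$\operatorname{dist}(y^Y,C_d)\le m^\beta(\log2m)^{O(1)}D, \tag{10}$$
$$-\Lambda\iota(Y)\le\operatorname{dist}(y^Y,C_d)-|y^Y|\le-\Lambda\iota(Y)+\epsilon\Lambda/4. \tag{11}$$

*Proof:* The construction is explicit, and $|y^Y|\le|S|^jL=r^{j\beta}D$. Comparison with the zero codeword gives (10).

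By (9), a codeword of $C_j$ that does not vanish on $Z$ has cost at least $\Lambda(6m-5m)>0$ in (7), so it is not optimal. A codeword that vanishes on $Z$ has cost between $\Lambda\Phi_Y(c)$ and $\Lambda\Phi_Y(c)+\epsilon\Lambda/4$.

For such a codeword, let $X=\{v:c(p_v)=1\}$. By Theorem 9, $X$ ranges over all subsets of $V$, and
$$\Phi_Y(c)=-|X\cap Y|+2|E(X)|,$$
where $E(X)$ is the set of edges inside $X$. Deleting one endpoint of each such edge shows that $|X\cap Y|-|E(X)|\le\iota(Y)$. The minimum of $\Phi_Y$ over these codewords is therefore $-\iota(Y)$, and (11) follows. □

### C. Running Time and LP Size

The ETH asserts that 3-SAT requires time exponential in the number of variables. It implies that the independence number of a graph cannot be computed in time $2^{o(|V|+|E|)}$ [16], [17, Ch. 14].

*Definition 2:* An *LP decoder of size $s$* is a polyhedron $Q\subseteq\mathbb R^N$ that contains $C_d$ and is a linear image of a polyhedron defined by $s$ inequalities. The numbers of auxiliary variables and equations are unrestricted. The decoder is *exact up to radius $t$* if
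$$\min_{x\in Q}\sum_p(1-2y_p)x_p=\operatorname{dist}(y,C_d)-|y|$$
for every $y$ with $\operatorname{dist}(y,C_d)\le t$, including words with several nearest codewords.

This covers the cascaded formulation of [1], and every strengthening by auxiliary variables and valid inequalities chosen independently of the received word.

We use the following result of Göös, Jain, and Watson [15, Secs. 4.3–4.4]. For infinitely many $m$, there is a graph with $m$ edges and no isolated vertices, together with a family of inequalities of the form $\sum_{v\in Y}x_v\le b$ valid for its independent sets. The matrix of slacks of these inequalities at the independent sets has nonnegative rank $2^{\Omega(m/\log m)}$. By the factorization theorem for nested polyhedra [18], any polyhedron that contains the independent sets and satisfies these inequalities requires $2^{\Omega(m/\log m)}$ inequalities in every extended formulation.

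*Theorem 12:* Let $C$ be a fixed code with $\beta<1$, or an SPC code whose length $n(d)\ge3$ is polynomially bounded and computable in time polynomial in $d$. There is a constant $\kappa$ such that the following hold for $t_d=d^\beta(\log d)^\kappa D$.

1. Under the ETH, no algorithm decodes the codes $C_d$ up to radius $t_d$ in time $N^{O(1)}$.
2. If $\delta$ is even, as it is for SPC codes, then for infinitely many $d$ every LP decoder exact up to radius $t_d$ has size $2^{\Omega(d\log^2d)}$. This is superpolynomial in $N$.

*Proof:* Given a graph with $m$ edges, remove its isolated vertices and take $d=\lceil m/\log^3m\rceil$. For large $m$, Proposition 11 applies. For a suitable $\kappa$, (10) places every $y^Y$ within distance $t_d$ of the code. Moreover,
$$\log N=O(d\log d)=o(m).$$
A nearest codeword to $y^V$ determines $\iota(V)$ by (11). A polynomial-time decoder would thus compute the independence number in time $2^{o(m)}$. This proves the first statement.

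For the second, use the graphs of [15], and let $Q$ be an LP decoder of size $s$ that is exact up to radius $t_d$. Let $Q'$ consist of the real vectors $c$ on $[n]^j$ satisfying
$$c\otimes\mathbf 1_T\in Q,\qquad c|_Z=0,\qquad c(p_{uv})=c(p_u)+c(p_v)\quad(uv\in E).$$
Let $P$ be its image under $c\mapsto(c(p_v))_{v\in V}$. Only equations have been added, so $P$ has an extended formulation with $s$ inequalities. By Theorem 9, $P$ contains every independent set, because on an independent set the real and binary sums along each edge agree.

Since $\delta$ is even, $\epsilon=0$. For $c\in Q'$, equation (9) shows that the LP objective for $y^Y$ at $c\otimes\mathbf 1_T$ equals $-\Lambda\sum_{v\in Y}c(p_v)$. By exactness and (11), this is at least $-\Lambda\iota(Y)$. Hence $P$ satisfies $\sum_{v\in Y}x_v\le\iota(Y)$ for every $Y$, and therefore all the inequalities of [15]. It follows that $s\ge2^{\Omega(m/\log m)}=2^{\Omega(d\log^2d)}$. □

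In particular, under the ETH the exponent $\alpha$ in (5) cannot be replaced by a smaller constant.

*Corollary 13:* For every fixed $C$ with $\beta<1$, ML decoding of the codes $C_d$ on the BSC is NP-hard.

*Proof:* Apply Proposition 11 with $Y=V$ and $d=\lceil c_1\log m\rceil$, so that $N=m^{O(1)}$. □

## V. Soft-Decision Decoding

Given log-likelihood ratios $\nu_p$, an ML codeword minimizes $\sum_p\nu_pc(p)$. We take the $\nu_p$ to be integers of polynomial bit length. The *hard decision* $y$ has $y_p=1$ exactly when $\nu_p<0$. *Soft-decision decoding up to radius $t$* means finding an ML codeword whenever some ML codeword is within distance $t$ of $y$.

*Theorem 14:* Let $C$ be fixed, with $\beta<1$. For $K\ge2$, all codewords within distance $KD$ of a given word can be listed in time $f(K)N^{O(K)}$, for a computable function $f$. The same bound holds for soft-decision decoding up to radius $KD$.

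*Proof:* By Theorem 5, we either find a codeword $\hat c$ in the ball or learn that there is none. Every codeword in the ball is $\hat c+c$ with $\|c\|\le2K$.

Apply Corollary 3 to $c$ with $W=K$. Each cluster contributes normalized weight at least $3/4$ to $c$, on positions that belong to no box of another cluster. There are thus at most $3K$ clusters.

Enumerate all choices of at most $3K$ boxes, and use each choice in place of $\mathcal N$ in Step 2 of Refine. This generates every possible $c$ in time $N^{O(K)}d^{O(K^\alpha\log K)}$. The second factor is at most $f(K)2^d\le f(K)N$ for a suitable $f$. Discard the candidates outside the ball. For soft-decision decoding, return a member of the list with least cost. □

For hard decisions and fixed $C$, the bound (5) has the form $f(K)N^{O(1)}$. The next result shows that soft decisions do not admit such a bound.

*Theorem 15:* Let $C$ be an SPC code of fixed length $n\ge3$. Under the ETH, no algorithm performs soft-decision decoding of the codes $C_d$ up to radius $KD$ in time $f(K)N^{o(K)}$, for any computable $f$.

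*Proof:* Under the ETH, one cannot decide in time $f(s)M^{o(s)}$ whether a graph on $M$ vertices has a clique of size $s$ [19]. Identify the vertices with the set $U$ of Proposition 7, and take $d=\ell$. Then $N=M^{O(1)}$ and $D=2^d\ge M^2$.

Let $Z$ consist of the positions outside $S^d$ and the information positions outside $U$. The codewords vanishing on $Z$ correspond to the vectors $z\in\{0,1\}^U$. Both systematic generators of $C'$ have weight two, so the codeword corresponding to $z$ has weight at most $|z|D$. Define
$$J(z)=(|z|-s)^2+\sum_{\{\mu,\mu'\}\text{ a nonedge}}z_\mu z_{\mu'}.$$
Its minimum is zero exactly when the graph has a clique of size $s$. Since $J(0)=s^2$, every minimizer has $|z|\le2s$.

We have $2z_\mu z_{\mu'}=z_\mu+z_{\mu'}-(z_\mu\oplus z_{\mu'})$. Hence $2(J(z)-s^2)$ is an integer linear function of the code bits at the positions $\mu$ and $\mu*\mu'$, of which there are at most $M^2$. Use its coefficients as log-likelihood ratios, with zero elsewhere. At each position of $Z$, add a penalty exceeding the sum of their absolute values.

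The ML codewords now correspond to the minimizers of $J$. The hard decision has weight at most $M^2\le D$, so every ML codeword is within distance $(2s+1)D$ of it. Taking $K=2s+1$ completes the reduction. □

## VI. Conclusion

For SPC product codes with fixed or polynomially growing component length, the guarantee of $D/2$ that follows from [1] extends to exact polynomial-time ML decoding on the BSC at radius $D\,d^{\log_2(3/2)-o(1)}$. The exponent cannot be increased by any polynomial-time algorithm under the ETH, nor by any polynomial-size LP relaxation. For other fixed binary components with $\beta<1$, the weight hierarchy gives the exponent in the same way, with the LP bound proved for even component distance.

These are worst-case asymptotic statements, and they are consistent with the good performance on random noise reported in [1]. Our decoder is combinatorial. We do not know whether a polynomial-size LP can attain the same radius.
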